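# The exact worst-case threshold for inferring rankings from marginals of any shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rankings can be inferred from marginals when nothing is assumed about the rankings or their popularities. For every nontrivial marginal shape $\lambda$ we give an explicit integer $s(\lambda)$ such that the exact $\lambda$-marginals determine every distribution on at most $K$ rankings if and only if $2K<s(\lambda)$. Below this threshold no other distribution, sparse or not, fits the data, and recovery takes a number of arithmetic operations polynomial in the size of the data. This gives the exact neighborliness of Young permutation polytopes. The proof also yields an uncertainty principle on the symmetric group that is tight at every irreducible representation.

We then drop sparsity, for questions that divide the $n$ positions into at most $r$ arbitrary groups. One random question per voter estimates the popularity of every ranking to any accuracy $\varepsilon\ge 8/r!$, using $2^{O(r)}\varepsilon^{-2}\log(n/\varepsilon)$ voters. For $n>r$, no number of voters guarantees accuracy better than $1/(r+1)!$.

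## 1 Introduction

Jagabathula and Shah [1] asked when a sparse distribution over permutations can be recovered from its first order marginals. In [2] they extended the question to marginals of any shape. Their answer needs two hypotheses. The popularities must satisfy no small integer relation, and each ranking must have a *unique witness*, an observed entry to which it alone contributes. They verify these hypotheses for uniformly random rankings.

The rankings held in a population may instead be close variants of one another, and then witnesses can disappear. Four permutations already defeat first order marginals [1]. This example led [2] to set aside conditions based on sparsity alone. We show that such a condition exists for every shape, and we find the best one.

**A motivating example.** Take an election with $n\ge6$ candidates. A pollster divides the positions $1,\dots,n$ into five groups of nearly equal size, not necessarily intervals, and asks a voter which candidates fall in each group. Suppose the distribution of answers is known for each such division. Then any electorate holding at most $359$ distinct rankings can be reconstructed, however large $n$ is. Some electorates holding $360$ rankings cannot. With ten groups and $n\ge11$, the limit is $19{,}958{,}399$.

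The closest earlier result is geometric. Onn [3] studied the polytope of all $\lambda$-marginals, whose neighborliness is the number we seek. For shapes with $r$ parts, under some restrictions, he proved that it is at least $\lfloor r^2/2\rfloor$ and less than $(r+1)!/2$. We determine it for all shapes. For nearly equal parts, his upper bound is tight.

The factorial also survives sampling error and the loss of sparsity. For that we construct an approximate inverse of the marginal map from the zeros of the truncated exponential series.

**Organization.** Section 2 gives the setup and its relation to Fourier analysis and compressed sensing. Section 3 states the results, and Sections 4–7 prove them.

## 2 Background and preliminaries

**Setup.** A ranking is a permutation $\sigma\in S_n$, where $\sigma(j)$ is the position of candidate $j$. The *sparsity* $\|f\|_0$ of a function $f$ on $S_n$ is the size of its support.

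A *grading* is a map $d:[n]\to\{1,2,\dots\}$. Its *shape* $\mu$ is given by $\mu_i=|d^{-1}(i)|$, and its *weight* is
$$w(d)=w(\mu)=\prod_{v=1}^n d(v)=\prod_i i^{\mu_i}.$$
When $\mu$ is a partition, $w(\mu)$ is the product of the factorials of the column lengths of its Young diagram.

A question is a grading $d$ of the positions. A voter with ranking $\sigma$ answers with the grading $d\circ\sigma$ of the candidates. Put
$$q_f(d,c)=\sum_{\sigma:\,d\circ\sigma=c}f(\sigma).$$
For a partition $\lambda$ of $n$, the *$\lambda$-marginals* form the matrix $Q_\lambda(f)=(q_f(d,c))$ indexed by gradings of shape $\lambda$. It has $D_\lambda=n!/\prod_i\lambda_i!$ rows. This is the partial information of [2], and $\lambda=(n-1,1)$ is the case of [1].

Write $M^\lambda(\sigma)$ for the marginals of the point mass at $\sigma$. The convex hull of these matrices is the *Young permutation polytope* $P_\lambda$. We call $\lambda$ *balanced* if its parts differ by at most one.

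A *$t$-prefix* is an injection $a:[t]\to[n]$. We write $f[a]$ for the sum of $f$ over the rankings that extend $a$.

**Problem statement and result.** We want the largest $K$ such that $Q_\lambda$ determines every distribution of sparsity at most $K$. Recall that $\mu$ *dominates* $\lambda$, written $\mu\trianglerighteq\lambda$, if $\mu_1+\dots+\mu_k\ge\lambda_1+\dots+\lambda_k$ for all $k$. For $\lambda\ne(1^n)$ define
$$s(\lambda)=\min\{w(\mu):\ \mu\text{ is a partition of }n\text{ that does not dominate }\lambda\}.\tag{1}$$
The answer is $s(\lambda)/2-1$.

### 2.1 Relation to Fourier Transform

Let $\rho_\nu$ be the irreducible orthogonal representation indexed by the partition $\nu$, and let $\hat f(\nu)=\sum_\sigma f(\sigma)\rho_\nu(\sigma)$. The matrix $Q_\lambda(f)$ is the Fourier transform of $f$ at the representation $M^\lambda$. By Young's rule [9], $M^\lambda$ contains $\rho_\lambda$, and each of its constituents $\rho_\nu$ has $\nu\trianglerighteq\lambda$. We need a constructive form of a related standard fact.

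**Proposition 1.** *If $\mu\trianglerighteq\lambda$, then $Q_\mu(f)$ is a linear function of $Q_\lambda(f)$, computable in $\mathrm{poly}(n,D_\lambda)$ arithmetic operations. The same therefore holds for $q_f(d,c)$ whenever $w(d)<s(\lambda)$.*

*Proof.* We allow $\mu$ to be unsorted. Suppose $\mu\ne\lambda$. Let $i$ be the first index where they differ, and $j$ the first with $\mu_j<\lambda_j$. Then $i<j$ and $\mu_i>\lambda_i\ge\lambda_j>\mu_j$. Moving one unit from $\mu_i$ to $\mu_j$ gives a shape $\bar\mu$ that still dominates $\lambda$. At most $n$ such moves reach $\lambda$.

Take the gradings as an orthonormal basis. Let $U$ send a grading to the sum of those obtained by changing one grade $i$ to $j$. Changes at different elements commute, so on gradings of shape $\mu$,
$$U^TU-UU^T=(\mu_i-\mu_j)I.$$
Hence $U$ is injective from shape $\mu$ to shape $\bar\mu$. It commutes with $S_n$, so this restriction of $U$ satisfies
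$$Q_\mu(f)=(U^TU)^{-1}U^TQ_{\bar\mu}(f)\,U.$$
By injectivity, all dimensions along the chain are at most $D_\lambda$.

For the last assertion, rename the grades so that the shape of $d$ is a partition. This does not increase the weight. By (1), that partition dominates $\lambda$. $\square$

The general uncertainty principle for finite groups is Meshulam's [8]: $\|h\|_0\sum_\nu\dim(\rho_\nu)\operatorname{rank}\hat h(\nu)\ge n!$ for $h\neq0$. If $\lambda$ has a fixed number of parts, the observed coefficients make up a vanishing fraction of the $n!$ dimensions. Their vanishing then gives only $\|h\|_0\ge1+o(1)$. The true minimum will be $s(\lambda)$.

### 2.2 Relation to Compressed Sensing

Sparse recovery is obstructed by sparse vectors in the kernel. The four-permutation example of [1] belongs to a classical family, the column antisymmetrizers.

Fill the diagram of a partition $\mu$ with $1,\dots,n$. Let $C_\mu$ be the subgroup preserving each column, so that $|C_\mu|=w(\mu)$. Let $h_\mu$ equal the sign on $C_\mu$ and zero elsewhere.

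**Proposition 2.** *If $\mu$ does not dominate $\lambda$, then $Q_\lambda(h_\mu)=0$.*

*Proof.* Let $c$ have shape $\lambda$. If no column repeated a grade, each column would contain at most $k$ elements of grade at most $k$. This would give $\lambda_1+\dots+\lambda_k\le\mu_1+\dots+\mu_k$ for every $k$. So some transposition $\tau\in C_\mu$ has $c\circ\tau=c$, and the terms $\sigma$ and $\sigma\tau$ cancel in $q_{h_\mu}(d,c)$. $\square$

Matching positive results were available in two families.

* For $\lambda=(n-m,1^m)$, a halving argument shows that $m$ of order $\log K$ suffices. See De, O'Donnell and Servedio [5], who build on Wigderson and Yehudayoff [7]. Mao and Wu [6] found the exact order $\lfloor\log_2K\rfloor+1$ for groups of pairwise comparisons.
* Draisma, Kahle and Wiersig [4] proved that a nonzero polynomial vanishing on all complex matrices of rank at most $r$ has at least $(r+1)!$ terms. Applied to $\sum_\sigma h(\sigma)\prod_jx_{\sigma(j),j}$, this already gives the balanced case of Theorem 1(b) below. It does not give uniqueness against dense distributions, an algorithm, or stability.

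Theorem III.2 of [2] asserts that $\ell_1$ minimization typically fails for every $K\ge2$ and every $\lambda\ne(1^n)$. Theorem 1 shows that this cannot hold when $2K<s(\lambda)$. Indeed, a function with the same marginals and $\ell_1$ norm as a nonnegative $f$ has the same sum, so it is nonnegative too.

## 3 Main results

**Exact recovery.**

**Theorem 1.** *Let $\lambda$ be a partition of $n$ other than $(n)$ and $(1^n)$, and let $K\ge1$. The following are equivalent.*

*(a) $2K<s(\lambda)$.*

*(b) Distinct real functions of sparsity at most $K$ have distinct $\lambda$-marginals.*

*(c) Every nonnegative $f$ of sparsity at most $K$ is the only nonnegative function, of any sparsity, with marginals $Q_\lambda(f)$.*

*(d) Every set of at most $K$ vertices of $P_\lambda$ is the vertex set of a face.*

*When they hold, a deterministic algorithm recovers every nonnegative $f$ of sparsity at most $K$. It reads at most $n^2K$ exact values $q_f(d,c)$, all with $w(d)\le2K$, and performs $O(n^3K^2)$ further operations. Starting from $Q_\lambda(f)$, it uses $\mathrm{poly}(D_\lambda)$ arithmetic operations in all.*

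Evaluating (1) gives, for example:

| Shape $\lambda$ | A minimizing $\mu$ | Largest $K$ |
|---|---|---|
| $(n-m,1^m)$, $n\ge2m+2$ | $(n-m-1,m+1)$ | $2^m-1$ |
| $(n-m,m)$, $2\le m\le n/2$ | $(n-2,1,1)$ | $2$ |
| $(n-9,6,1,1,1)$, $n\ge15$ | $(n-6,2,2,2)$ | $287$ |
| balanced, $r<n$ parts | $(n-r,1^r)$ | $(r+1)!/2-1$ |

Keeping a genericity hypothesis on the popularities, as in [1, 2], doubles the threshold for the sparsest fit.

**Corollary 1.** *Let $\lambda$ be as in Theorem 1. If $\|f\|_0\le s(\lambda)-2$ and the values of $f$ on its support are linearly independent over $\mathbb Q$, then $f$ is the unique sparsest real function with its $\lambda$-marginals. On some support of size $s(\lambda)-1$, this conclusion fails for every choice of positive values.*

**An uncertainty principle.**

**Theorem 2.** *Every nonzero $h:S_n\to\mathbb C$ has a Fourier coefficient $\hat h(\nu)\ne0$ with $w(\nu)\le\|h\|_0$. For every partition $\mu$, the function $h_\mu$ has sparsity $w(\mu)$, and $\nu=\mu$ is its only such coefficient.*

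As an application, consider Cayley–Mallows noise, the distribution $\kappa_z(\sigma)\propto z^{\mathrm{cycles}(\sigma)}$. Learning a $K$-sparse $f$ from samples of $\kappa_z*f$ becomes hard when $z$ is at a small distance $\eta$ from certain integers. In [5], the exponent of $1/\eta$ is $O(\sqrt{\log K})$ in the upper bound and, for infinitely many $K$, $\Omega(\sqrt{\log K/\log\log K})$ in the lower bound.

**Corollary 2.** *Fix positive integers $n,K,r$. Let $a\ge0$ be the largest integer with $((r+a)!)^a\le2K$. There is $\gamma=\gamma(n,K,r)>0$ such that*
$$\|\kappa_z*f-\kappa_z*g\|_1\ge\gamma\,|z-r|^a\,\|f-g\|_1$$
*whenever $|z-r|\le1/2$ and $f,g$ are distributions of sparsity at most $K$.*

Here $a=O(\sqrt{\log K/\log\log K})$. For fixed $n,K,r$ and accuracy, fitting the empirical distribution therefore needs $O(\eta^{-2a})$ samples. So the exponent in the lower bound of [5] has the right order.

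**Recovery without sparsity, and recovery of the mode.**

**Theorem 3.** *Let $\lambda$ be balanced with $r$ parts, $2\le r<n$. There is a linear map $Q_\lambda(f)\mapsto\tilde f$ such that, for every real $f$ and every $\tau\in S_n$,*
$$|\tilde f(\tau)-f(\tau)|\le\frac1{r!}\sum_{\sigma\ne\tau}|f(\sigma)|.\tag{2}$$
*The constant cannot be lowered below $1/((r+1)!-1)$. Moreover:*

*(a) Let $2K\le r!$, and let $f_K$ retain the $K$ entries of $f$ of largest magnitude. Every $\ell_1$ minimizer $g$ subject to $Q_\lambda(g)=Q_\lambda(f)$ satisfies*
$$\|g-f\|_1\le\frac{2\|f-f_K\|_1}{1-2K/(r!+1)}.$$

*(b) If $f$ is a distribution whose mode leads every other ranking by at least $2/r!$, then that mode is the unique maximizer of $\tilde f$.*

Part (b) plays the role of the majority theorem of [1], with richer marginals and a far smaller lead. Theorem 3 makes no claim about running time or noise. The next result handles both, using questions whose group sizes vary.

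**Recovery from a finite survey.** Voters are now drawn independently from $f$, and each answers one question.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $8/r!\le\varepsilon\le1$ and $0<\delta\le1/2$. There is a non-adaptive survey, with at most $r$ grades per question and*
$$M\le C^r\varepsilon^{-2}\log\frac{n}{\varepsilon\delta}$$
*voters, that for every distribution $f$ on $S_n$ outputs a function $g$ with $\|g-f\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Given constants that depend only on $r$, decoding takes $O(Mn^3/\varepsilon)$ arithmetic operations.*

*If $n>r$, no survey with at most $r$ grades per question, adaptive or not, achieves error less than $1/(r+1)!$ with probability above $1/2$ for every $f$.*

With the least admissible $r$ and fixed $\delta$, this is $\varepsilon^{-2-o(1)}\log n$ voters as $\varepsilon\to0$. Order $\varepsilon^{-2}$ voters are needed even if each reveals a full ranking.

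## 4 Theorem 1: Proof and Algorithm

An arbitrary set of rankings need not give every member a witness. We show that some member always has a witness of small weight.

**Lemma 1.** *Every nonempty set $Y$ of $t$-prefixes contains a prefix $a$ with the following property. Any assignment of grades to the positions outside the image of $a$ extends to a grading $d$ such that*

1. *$\prod_{j\le t}d(a(j))\le|Y|$, and*
2. *$a$ is the only $b\in Y$ with $d\circ b=d\circ a$.*

*Both $a$ and $d$ can be found in $O(n|Y|)$ operations.*

*Proof.* We choose $a$ going forward and $d$ going backward.

Put $Y_0=Y$. For $j=1,\dots,t$, let $V_j=\{b(j):b\in Y_{j-1}\}$. Let $a(j)$ be a least frequent of these values, and let $Y_j=\{b\in Y_{j-1}:b(j)=a(j)\}$. Then $1\le|Y_j|\le|Y_{j-1}|/|V_j|$. Hence $a\in Y$ and $\prod_j|V_j|\le|Y|$.

Members of $Y_{j-1}$ are injective and agree with $a$ on $[j-1]$. So $V_j\setminus\{a(j)\}$ contains none of $a(1),\dots,a(j)$. If we take $j=t,t-1,\dots,1$ in turn, every position in this set already has a grade when $j$ is reached. Give $a(j)$ the least grade not used on that set. Then $d(a(j))\le|V_j|$, which proves the first property.

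If $b\in Y$ first differs from $a$ at $j$, then $b(j)\in V_j\setminus\{a(j)\}$. Thus $d(b(j))\ne d(a(j))$, which proves the second. $\square$

The forward pass refines the halving argument of [5, 7]. The backward pass lets different positions share a grade, and this is what turns powers of two into factorials. When $Y$ is a group, $d$ is a distinguishing coloring, for which Tymoczko [10] proved a factorial bound.

**Lemma 2.** *The least sparsity of a nonzero $h$ with $Q_\lambda(h)=0$ is $s(\lambda)$.*

*Proof.* Suppose $0<\|h\|_0<s(\lambda)$. Apply Lemma 1 to the support of $h$, with $t=n$. It gives $a$ and $d$ with $w(d)<s(\lambda)$ and
$$q_h(d,d\circ a)=h(a)\ne0.$$
By Proposition 1, $Q_\lambda(h)\ne0$. Proposition 2 shows that $s(\lambda)$ is attained. $\square$

This proves (a)$\Rightarrow$(b). The only partitions of weight below $4$ are $(n)$ and $(n-1,1)$, and both dominate $\lambda$. So $s(\lambda)\ge4$ and the matrices $M^\lambda(\sigma)$ are distinct. Being $0/1$ matrices, they are all vertices of $P_\lambda$.

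The algorithm grows prefixes one candidate at a time, a scheme from population recovery [11] also used in [5]. Within a round, Lemma 1 makes the equations triangular. We write $(a,v)$ for the extension of $a$ by $t+1\mapsto v$.

**Algorithm:**

```
X ← {empty prefix}
for t = 0 to n−1
    Y ← X;  X' ← ∅
    while Y is nonempty
        a ← the member of Y given by Lemma 1
        for each position v outside the image of a
            give v grade 2, and the other positions outside the image grade 1
            extend this to d by Lemma 1
            c ← (d(a(1)), ..., d(a(t)), 2, 1, ..., 1)
            y(a,v) ← q_f(d,c) − Σ{ y(b) : b ∈ X', d∘b = c on [t+1] }
            if y(a,v) ≠ 0, add (a,v) to X'
        remove a from Y
    X ← X'
output the rankings in X with their values y
```

Assume (a), and let $f\ge0$ have sparsity at most $K$. Let $g$ be any nonnegative function with $Q_\lambda(g)=Q_\lambda(f)$. We show by induction, for all such $g$ at once, that round $t$ starts with $|X|\le K$ and with $X$ containing the $t$-prefix of every ranking in the support of $g$. This is clear for $t=0$.

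Each question in the round has $w(d)\le2|Y|\le2K<s(\lambda)$. Hence $q_f(d,c)=q_g(d,c)$ by Proposition 1.

The gradings $c$ and $d$ have the same shape, and $c=1$ outside $[t+1]$. If $d\circ\sigma=c$ on $[t+1]$, those candidates occupy all positions of grade above $1$, so $d\circ\sigma=c$ everywhere. Therefore
$$q_f(d,c)=\sum_{b:\ d\circ b=c\text{ on }[t+1]}g[b],\tag{3}$$
where $b$ ranges over $(t+1)$-prefixes. Sort the terms by the restriction of $b$ to $[t]$.

* If it lies outside $X$, then $g[b]=0$.
* If it lies in $X\setminus Y$, then $g[b]$ was computed earlier in the round and is subtracted.
* If it lies in $Y$, it equals $a$ by Lemma 1. Then $b(t+1)$ is a position of grade $2$ outside the image of $a$, so $b=(a,v)$.

By induction within the round, $y(a,v)=g[(a,v)]$. Since $g\ge0$, the round ends with $X'$ equal to the set of $(t+1)$-prefixes of the support of $g$. Taking $g=f$ gives $|X'|\le K$, which completes the induction.

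The output thus equals $g$ for every admissible $g$. This proves (c) and the correctness of the algorithm. There are at most $n^2K$ questions, each costing $O(nK)$ further operations. Finally $n\le D_\lambda$, and $K\le D_\lambda^2$ because any $K$ of the matrices $M^\lambda(\sigma)$ are independent by Lemma 2. Proposition 1 then gives the total operation count.

For (c)$\Rightarrow$(d), take a nonempty set of at most $K$ vertices. Its barycenter lies in the relative interior of some face, so it is a strictly positive combination of all vertices of that face. By (c), these are exactly the given vertices.

Conversely, suppose $2K\ge s(\lambda)$, and let $\mu$ attain (1). The even and odd halves of $C_\mu$ each have $s(\lambda)/2\le K$ elements. By Proposition 2, their uniform distributions have the same marginals, so (b) and (c) fail. A face containing the even half contains the common barycenter, and hence also the odd half. So (d) fails. $\square$

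*Proof of Corollary 1.* Let $g$ have the same marginals as $f$. Let $X$ and $Y$ be the supports of $f$ and $g$, with $|Y|\le|X|$. A rational linear functional vanishing on $M^\lambda(Y)$ vanishes on $\sum_{\sigma\in X}f(\sigma)M^\lambda(\sigma)$. By rational independence it vanishes on each term. Thus $M^\lambda(X)$ lies in the span of $M^\lambda(Y)$.

Any $\sigma\in X\setminus Y$ would now give a linear relation with at most $s(\lambda)-1$ terms, contrary to Lemma 2. So $X=Y$, and $f=g$ by the same lemma.

For sharpness, let $\mu$ attain (1) and let $f$ be positive exactly on $C_\mu\setminus\{\mathrm{id}\}$ and zero elsewhere. Add $\beta h_\mu$, where $\beta$ is the least value of $f$ on the odd half. The result is a different nonnegative function with the same marginals and no larger support. $\square$

## 5 Theorem 2: Proof

As in Lemma 2, some $q_h(d,c)$ is nonzero with $w(d)\le\|h\|_0$. Renaming the grades gives a partition $\mu$ with $Q_\mu(h)\ne0$ and $w(\mu)\le\|h\|_0$. By Young's rule, $\hat h(\nu)\ne0$ for some $\nu\trianglerighteq\mu$. The identity
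$$\log w(\mu)=\sum_{k\ge1}(n-\mu_1-\dots-\mu_k)\log\frac{k+1}{k}$$
shows that $w$ strictly decreases as one moves up in dominance order. Hence $w(\nu)\le\|h\|_0$.

Now let $\mu$ be any partition, and suppose $\hat h_\mu(\nu)\ne0$. Since $M^\nu$ contains $\rho_\nu$, we have $Q_\nu(h_\mu)\ne0$. Proposition 2 gives $\mu\trianglerighteq\nu$, so $w(\nu)>w(\mu)$ unless $\nu=\mu$. The coefficient supplied by the first part is therefore the one at $\mu$. $\square$

*Proof of Corollary 2.* By Jucys's formula [14], $\hat\kappa_z(\nu)$ is the identity matrix times
$$\frac{\prod_{(i,j)\in\nu}(z+j-i)}{z(z+1)\cdots(z+n-1)}.$$
Suppose exactly $b$ boxes of $\nu$ have $i-j=r$. They are $(r+1,1),\dots,(r+b,b)$, so $\nu$ has $b$ columns of length at least $r+b$. Thus $w(\nu)\ge((r+b)!)^b$.

If $w(\nu)\le2K$, it follows that $b\le a$. Every other factor in the numerator has modulus at least $1/2$. So the scalar has modulus at least $\gamma_1(n,r)|z-r|^a$.

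By Theorem 2 and compactness,
$$\max_{w(\nu)\le2K}\|\hat h(\nu)\|_{\rm op}\ge\gamma_2(n,K)\|h\|_1$$
for all $h$ of sparsity at most $2K$, with $\gamma_2>0$. Take $h=f-g$ and use $\|\kappa_z*h\|_1\ge\|\hat\kappa_z(\nu)\hat h(\nu)\|_{\rm op}$. $\square$

## 6 Theorem 3: Proof

Let $H=\{x\in\mathbb C^r:\sum_ix_i=1\}$ and $p_k(x)=\sum_ix_i^k$. For $t$-prefixes $a,b$, form the graph on the $n$ positions with edges $\{a(j),b(j)\}$. A grading satisfies $d\circ a=d\circ b$ exactly when it is constant on each component. Hence
$$\Phi_{a,b}(x):=\sum_{\substack{d:[n]\to[r]\\ d\circ a=d\circ b}}\ \prod_{v=1}^nx_{d(v)}=\prod_{\text{components }G}p_{|G|}(x).\tag{4}$$
On $H$ this equals $1$ if $a=b$. Otherwise it has a factor $p_k$ with $k\ge2$.

For full rankings and a probability vector $x$, these are characters of Thoma's type [13]. Probability vectors have $p_2\ge1/r$, which is too large for us. We use instead the complex point $x^*\in H$ defined by
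$$\prod_{i=1}^r(1+x_i^*z)=\sum_{j=0}^r\frac{z^j}{j!}.$$
It is classical that $p_2,\dots,p_r$ vanish there. We need to bound all the later power sums as well.

**Lemma 3.** *Let $x\in H$, and suppose $E(z)=\prod_i(1+x_iz)$ and $E-E'$ both have nonnegative real coefficients. Then $p_k(x)$ is real and $|p_k(x)|\le E(1)-E'(1)$ for all $k\ge2$.*

*Proof.* Write $E=\sum_je_jz^j$, with $e_j=0$ for $j>r$. The hypothesis gives $e_j\ge(j+1)e_{j+1}\ge e_{j+1}$. So $(1-z)E=1-R$, where
$$R=\sum_{j\ge1}(e_{j-1}-e_j)z^j$$
has nonnegative coefficients with sum $1$.

The coefficients $u_j$ of $1/(1-R)$ satisfy $u_0=1$ and $u_j=\sum_{i=1}^j(e_{i-1}-e_i)u_{j-i}$. By induction they lie in $[0,1]$. The coefficients of $1/E=(1-z)/(1-R)$ therefore lie in $[-1,1]$. The claim follows by comparing coefficients in
$$\sum_{k\ge1}(-1)^{k-1}p_k(x)z^{k-1}=\frac{E'}{E}=1-(E-E')\cdot\frac1E.\qquad\square$$

At $x^*$ we have $E-E'=z^r/r!$. Thus $\Phi_{a,b}(x^*)$ is real, and
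$$\Phi_{a,a}(x^*)=1,\qquad|\Phi_{a,b}(x^*)|\le1/r!\quad(a\ne b).\tag{5}$$
Define
$$\tilde f(\tau)=\sum_{d:[n]\to[r]}\Big(\prod_vx^*_{d(v)}\Big)q_f(d,d\circ\tau)=\sum_\sigma f(\sigma)\Phi_{\sigma,\tau}(x^*).$$
Every partition with at most $r$ parts dominates the balanced one. So $\tilde f$ is a linear function of $Q_\lambda(f)$ by Proposition 1, and (5) gives (2).

The function $h_{(n-r,1^r)}$ has zero marginals and $(r+1)!$ entries of modulus one. This gives the limit on the constant.

For (a), put $h=g-f$. Then $\tilde h=0$, so (2) gives $\|h\|_\infty\le\|h\|_1/(r!+1)$. We finish with the usual null space argument [15]. Let $S$ be the support of $f_K$. From $\|f+h\|_1\le\|f\|_1$ and the triangle inequality,
$$\|h\|_1\le2\sum_{\sigma\in S}|h(\sigma)|+2\|f-f_K\|_1\le\frac{2K}{r!+1}\|h\|_1+2\|f-f_K\|_1.$$
Rearranging proves (a).

For (b), the error in (2) is at most $1/r!$ everywhere and strictly smaller at the mode. A lead of $2/r!$ therefore remains positive. $\square$

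## 7 Theorem 4: Proof and Algorithm

The coefficients defining $\tilde f$ have total modulus $\|x^*\|_1^n$, so they cannot be used directly on noisy data. We extrapolate to $x^*$ from probability vectors, at a cost independent of $n$. Analytic extrapolation was used for a similar purpose by Moitra and Saks [12].

**Lemma 4.** *There is an absolute constant $C_0$ such that, for every $r\ge2$, there are finitely many probability vectors $x^{(j)}\in\mathbb R^r$ and real numbers $\alpha_j$ with $\sum_j|\alpha_j|\le C_0^r$ and*
$$\Big|\sum_j\alpha_j\Phi(x^{(j)})-\Phi(x^*)\Big|\le\frac1{r!}$$
*for every finite product $\Phi$ of power sums.*

*Proof.* All these values of $\Phi$ are real. It therefore suffices to find complex $\alpha_j$ and take real parts. Let $u=(1/r,\dots,1/r)$.

*Case $r\ge360^2$.* For $|z|\le r/4$,
$$\Big|\sum_{j>r}z^j/j!\Big|\le4^{-r}e^r<e^{-r/4}\le|e^z|.$$
So the truncated exponential has no zero in this disc, and $|x_k^*|<4/r$ for all $k$. Consider the curve in $H$ given by
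$$x(z)=(1+z^2)u-z^2\operatorname{Re}x^*+z\operatorname{Im}x^*.$$
It satisfies $x(\mathrm i)=x^*$. For real $|z|\le1/4$, the last two terms together have modulus at most $4|z|\sqrt{1+z^2}/r\le(1+z^2)/r$ in each coordinate. So $x(z)$ is then a probability vector.

Let $L=r^{1/4}/\sqrt{10}\ge6$. For complex $|z|\le L$, each coordinate of $x(z)$ has modulus at most $10L^2/r=r^{-1/2}$. Hence $|p_k(x(z))|\le1$ for all $k$. By Cauchy's estimate, the coefficient of $z^m$ in $\Phi(x(z))$ has modulus at most $L^{-m}$.

Take $J=17r$ and the nodes $z_j=-1/4+j/(2J)$ for $0\le j\le J$. Put $x^{(j)}=x(z_j)$, and let $\alpha_j$ be the value at $\mathrm i$ of the $j$th Lagrange basis polynomial. Since $|\mathrm i-z_j|<1.04$,
$$\sum_j|\alpha_j|\le\sum_j\frac{(2.08J)^J}{j!\,(J-j)!}\le(4.16e)^J\le12^J.$$
Interpolation is exact on $z^m$ for $m\le J$. For $m>J$, its error is at most $1+12^J4^{-m}\le3^m$. The total error is therefore at most
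$$\sum_{m>J}(3/L)^m\le(3/L)^J.$$
Since $360^2<2^{17}$, we have $3/L=\frac12(360^2/r)^{1/4}\le r^{-1/17}$. The error is thus at most $r^{-r}\le1/r!$.

*Case $2\le r<360^2$.* There are finitely many such $r$, so any finite choice of points and coefficients will do. The set
$$\Omega_0=\{x\in H:\ \max_i|x_i|<1,\ \ |p_k(x)|<1\text{ for all }k\ge2\}$$
is bounded. It is open in $H$ because $p_k\to0$ locally uniformly on the open unit polydisc.

We claim that $u$ and $x^*$, suitably ordered, lie in one component $\Omega$ of $\Omega_0$. Follow the segment of polynomials from $(1+z/r)^r$ to $\sum_{j\le r}z^j/j!$, choosing the roots continuously. Lemma 3 applies throughout. It gives
$$|p_k|\le\max\Big\{\frac{(1+1/r)^r}{r+1},\frac1{r!}\Big\}<\frac e3<1\qquad(k\ge2).$$
No coordinate along this path has modulus at least $1$. Otherwise, by Dirichlet's approximation theorem, we could choose $k\ge2$ making the arguments of all nonzero $x_i^k$ so close to zero that $\operatorname{Re}p_k>e/3$. This proves the claim.

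Consider the Hilbert space of square-integrable holomorphic functions on $\Omega$, in which point evaluations are continuous. A function vanishing at all probability vectors in $\Omega$ vanishes on a real neighborhood of $u$ in $H$, and hence identically. So the evaluations at these vectors span a dense subspace of the dual.

Choose a finite combination of them within distance $1/(r!\sqrt{\operatorname{vol}\Omega})$ of evaluation at $x^*$. Every $\Phi$ is bounded by $1$ on $\Omega$, so it has norm at most $\sqrt{\operatorname{vol}\Omega}$. The required bound follows. $\square$

**Algorithm.** Let $B=\sum_j|\alpha_j|$.

1. For each voter, independently choose $j$ with probability $|\alpha_j|/B$. Draw $d(1),\dots,d(n)$ independently from $x^{(j)}$, and record the answer $c=d\circ\sigma$.
2. For a $t$-prefix $a$, let $Z(a)$ be the average over voters of $B\operatorname{sign}(\alpha_j)\,\mathbf 1\{c=d\circ a\text{ on }[t]\}$.
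3. Start with the empty prefix. In each of $n$ rounds, keep those one-step extensions $a$ of the current prefixes that have $Z(a)\ge\varepsilon/2$. Abort if more than $8/\varepsilon$ are kept.
4. Output $g=Z$ on the surviving rankings and $g=0$ elsewhere.

By (4),
$$\mathbb EZ(a)=\sum_bf[b]\sum_j\alpha_j\Phi_{a,b}(x^{(j)}),$$
where $b$ ranges over $t$-prefixes. Lemma 4 and (5) give $|\mathbb EZ(a)-f[a]|\le2/r!\le\varepsilon/4$.

Let $\mathcal A$ consist of all one-step extensions of prefixes of mass at least $\varepsilon/8$. This family does not depend on the sample, and $|\mathcal A|\le8n^2/\varepsilon$. Take
$$M=\Big\lceil128B^2\varepsilon^{-2}\log\frac{16n^2}{\varepsilon\delta}\Big\rceil.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $a\in\mathcal A$ has $|Z(a)-\mathbb EZ(a)|\le\varepsilon/8$. Then $|Z(a)-f[a]|\le3\varepsilon/8$ on $\mathcal A$.

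On this event, induction on the round shows that every tested prefix lies in $\mathcal A$ and every kept prefix has mass at least $\varepsilon/8$. So the algorithm does not abort, and the surviving values have error at most $3\varepsilon/8$. A ranking of mass at least $7\varepsilon/8$ survives, because each of its prefixes has at least that mass. Hence $\|g-f\|_\infty\le\varepsilon$. At most $8n^2/\varepsilon$ prefixes are tested, each in $O(Mn)$ operations.

For the converse, take the uniform distributions on the even and odd halves of $C_{(n-r,1^r)}$. By Proposition 2, every question with at most $r$ grades has the same answer distribution under both. So does the whole transcript of any survey. The two distributions are $2/(r+1)!$ apart in the maximum norm, so no output is at distance less than $1/(r+1)!$ from both. $\square$

## 8 Conclusion

For every nontrivial shape $\lambda$, exact marginals determine any distribution on $s(\lambda)/2-1$ rankings, and this number cannot be increased. Identifiability, uniqueness among all distributions and efficient recovery share this threshold. For questions with $r$ groups of positions, the same factorial governs arbitrary distributions and finite surveys: when $n>r$, the best attainable accuracy lies between $1/(r+1)!$ and $8/r!$.

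**Next Steps.** Our exact algorithm uses nonnegativity, and we do not have an efficient decoder for signed functions up to the threshold. The best constant in (2) is located only within a factor $r+1$. The constant $C$ in Theorem 4 is large and not explicit, so a practical survey would need a better version of Lemma 4. It would also be useful to find the threshold when the groups of positions must be intervals.
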